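# EXPONENTIALLY CLOSE GENERATORS IN CENTROIDAL VORONOI TESSELLATIONS WITH SMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bounded convex domain with a positive density, the limit points of the Lloyd algorithm are centroidal Voronoi tessellations (CVTs) with distinct generators. We ask how close two of the $n$ generators can be. For a smooth positive density, their distance is at least of order $1/n$ on an interval, and at least of order $n^{-1/d}$ for energy minimizers in $\mathbb R^d$. We show that general CVTs obey no polynomial bound once $d\ge3$. For every $c>0$ there is a strictly positive $C^\infty$ density on the closed unit ball of $\mathbb R^3$ that has, for infinitely many $n$, a CVT with two generators at distance at most $e^{-cn}$. If the density may depend on $n$, with its lower bound and all its derivatives controlled uniformly, the same happens on every bounded convex domain in $\mathbb R^3$ for all large $n$. Products with a cube give examples in every higher dimension. The exponential order is optimal: for a density bounded above and away from zero, the distance is always at least $C^{-n}$. The planar case and the case of a constant density remain open.

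**Key words.** Centroidal Voronoi tessellations, Lloyd algorithm, nondegeneracy, separation, quantization

**AMS subject classifications.** 65D99, 52C22, 94A15

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $\rho$ be a positive integrable density on it. A finite set $Z\subset\Omega$ of *generators* divides $\Omega$, up to a null set, into the *Voronoi regions*

$$V_z=\{p\in\Omega : |p-z|<|p-z'|\ \text{ for all } z'\in Z\setminus\{z\}\}.$$

**Definition 1.1.** *The set $Z$ generates a* centroidal Voronoi tessellation *(CVT) [4] if each $z\in Z$ is the center of mass of $V_z$ with respect to $\rho$. The* separation $\operatorname{sep}(Z)$ *is the least distance between two points of $Z$.*

The Lloyd algorithm [8] repeatedly moves every generator to the center of mass of its region. Its fixed points are the CVTs, which are also the critical points of the energy $\int_\Omega\operatorname{dist}(p,Z)^2\rho\,dp$.

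Emelianenko, Ju and Rand [5, Theorem 3.6] proved that the separation stays above a positive constant along every Lloyd orbit. Pagès and Yu [9] obtained nondegeneracy for bounded orbits of more general distributions, and Portales, Cazelles and Pauwels [11] use it to prove convergence of the iterates for globally subanalytic densities. The constant in [5] comes from an argument by contradiction. Remark 3.3 of that paper contrasts it with the explicit estimate of Du, Emelianenko and Ju [3] for smooth positive densities in one dimension.

This suggests a question: *for a smooth positive density, how fast can the separation of a CVT decrease with the number $n$ of generators?* Every CVT is a constant Lloyd orbit. The answer therefore restricts every quantitative nondegeneracy theorem, even one that concerns only the limit points.

The known cases point to a power of $n$. On an interval the separation is at least of order $1/n$. For global minimizers of the energy it is of order $n^{-1/d}$, by Gruber [7] and by Graf, Luschgy and Pagès [6, Theorem 3.1]. Choksi and Lu [1] give explicit constants for minimizers in $\mathbb R^3$, and Després and Geshkovski [2] treat planar configurations close to minimizers. These higher-dimensional results compare the energy with that of a competitor, so they do not apply to arbitrary critical points.

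In this paper we show that for $d\ge3$ the worst case is exponential. We construct one strictly positive $C^\infty$ density on a ball in $\mathbb R^3$ whose CVTs have separation at most $e^{-cn}$ for infinitely many $n$. On an arbitrary bounded convex domain in $\mathbb R^3$ we obtain the same bound for every large $n$, with densities that depend on $n$ but are uniformly smooth and positive. Higher dimensions follow by taking products with a cube. We know of no earlier example of superpolynomially small separation for a smooth positive density.

The one-dimensional bound holds because a smooth density is almost constant on a small region. In $\mathbb R^3$, a region can be tiny in two directions and have length of order one in the third. We build a geometric sequence of such needles around a common axis. All of them feel the same variation of the density along that axis, and this variation keeps them in equilibrium. The equilibrium equations are close to a hyperbolic recurrence, and we solve them by a standard shadowing argument (see [10]).

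Section 2 fixes notation and states two elementary lower bounds, which are proved in the Appendix. Subsection 3.1 analyzes the needles, subsection 3.2 balances them, and subsection 3.3 contains the main results. Section 4 lists open questions.

## 2. Preliminaries.

Put $\ell_z(p)=z\cdot p-|z|^2/2$. Then

$$V_z=\Big\{p\in\Omega:\ \ell_z(p)>\sup_{z'\in Z\setminus\{z\}}\ell_{z'}(p)\Big\},$$

and we use this formula for infinite sets $Z$ as well. The *force* on $z$ is

$$F(z)=\int_{V_z}(p-z)\rho(p)\,dp .$$

A CVT is a configuration in which all forces vanish.

We shall use the following continuity property. Suppose that $z$ is an isolated point of $Z$, that $z^m\to z$, and that $Z^m\setminus\{z^m\}$ tends to $Z\setminus\{z\}$ in the Hausdorff distance. Then every compact subset of $V_z$ eventually lies in $V_{z^m}$, and $F(z^m)\to F(z)$. Indeed, the concave function $\ell_z-\sup_{z'\ne z}\ell_{z'}$ is the uniform limit on $\Omega$ of the corresponding functions for $Z^m$. It is positive at $z$, so its zero set is null.

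Let $R_\Omega$ be the diameter of $\Omega$ and $w_\Omega$ its minimal width.

**Theorem 2.1.** *Let $Z$ generate a CVT and have $n\ge2$ points.*

*(1) If $\Omega=(0,1)$ and $|(\log\rho)'|\le\Lambda$, then $\operatorname{sep}(Z)\ge e^{-\Lambda/2}/n$.*

*(2) In any dimension, if $\sup\rho\le K\inf\rho$, then*

$$\operatorname{sep}(Z)\ge 2R_\Omega\Big(\frac{w_\Omega}{4K(d+1)R_\Omega}\Big)^{n-1}.$$

Part (1) is in the spirit of [3] and is included for comparison. Part (2) will show that our examples have the optimal order.

## 3. CVTs with Exponentially Small Separation.

Write points of $\mathbb R^3$ as $p=(x,y)$ with $x=(x_1,x_2)$. Let $G$ be the group of order eight generated by

$$x_1\mapsto-x_1,\qquad x_2\mapsto-x_2,\qquad (x_1,x_2,y)\mapsto(x_2,x_1,-y).$$

The word *rotation* will always mean a rotation about the $y$-axis.

**Assumption 3.1.**

*1) The bounded open convex set $\Omega\subset\mathbb R^3$ contains the ball $B(0,5)$.*

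*2) The number $\varepsilon>0$ is small, $L\in\{2,3,\dots\}\cup\{\infty\}$, and the parameter vector*

$$\omega=\big((\xi_j)_{1\le j\le L},\ (\alpha_j)_{0\le j\le L},\ (\gamma_j)_{0\le j\le L}\big)$$

*satisfies $\|\omega\|_\infty\le1/10$.*

In estimates involving $\varepsilon$, the symbols $O$, $o$ and $\asymp$ refer to $\varepsilon\to0$. They are uniform in $L$, in $\omega$ and in all indices.

Define

$$\begin{aligned}
&r_{-1}=\varepsilon, && r_0=\varepsilon^5,\qquad r_j=\varepsilon^2e^{-\xi_j}r_{j-1}\quad(j\ge1),\\
&k_{-1}=0, && k_j=\varepsilon^3e^{\alpha_j}r_j\quad(j\ge0),\\
&g_{-1}=3\varepsilon^9r_{-1}^2, && g_j=3\varepsilon^9e^{\gamma_j}r_j^2\quad(j\ge0).
\end{aligned}$$

Let $b_j$ be the smaller root of $k_j^2+r_j^2+b_j^2=2b_j+2g_j$, so that $b_j=(\frac12+o(1))r_j^2$. Put

$$v_j=(k_j,r_j,-b_j),\qquad h_j=(r_j,k_j,b_j).$$

The $G$-orbit of $v_j$, which contains $h_j$, is called *level $j$*. Let $Z_L(\omega)$ be the union of the levels $-1\le j\le L$. The twenty generators of levels $-1,0,1$ are *outer*, and the others are *inner*. For finite $L$ there are $8L+12$ generators, and

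$$\operatorname{sep}(Z_L(\omega))\le2k_L\le(2\varepsilon^2)^L. \tag{3.1}$$

In the quadrant $x_1,x_2\ge0$, the largest function $\ell_z$ of level $i$ is one of

$$\begin{aligned}
P_i&:=\ell_{v_i}=k_ix_1+r_ix_2-g_i-b_i(1+y),\\
Q_i&:=\ell_{h_i}=r_ix_1+k_ix_2-g_i-b_i(1-y).
\end{aligned}$$

For $j\ge0$, the closed Voronoi region of $v_j$ in $\mathbb R^3$ is therefore

$$C_j=\{x_1,x_2\ge0:\ P_j\ge P_i\text{ and }P_j\ge Q_i\text{ for all }i\}.$$

We write $C_j(y)$ for its slice at height $y$.

Finally, let $\varphi\ge0$ be smooth and even, with integral one and support in $[-\varepsilon^{10},\varepsilon^{10}]$. Put $y_*=1-8\varepsilon^7$ and

$$\rho_*(x,y)=216\,\varepsilon^{12}+\varphi(y-y_*)+\varphi(y+y_*)+\varepsilon^{-8}\big(\varphi(y-1)+\varphi(y+1)\big). \tag{3.2}$$

This density is smooth, positive, independent of $L$, and invariant under $G$ and under rotations.

### 3.1. Some lemmas.

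We first describe an inner region on each of the five parts of (3.2). Set

$$U_j=4e^{\xi_j+\xi_{j-1}-\alpha_{j-2}},$$

and note that $2<U_j<6$. A rescaled slice is said to *approach* a triangle if it stays bounded and the area of their symmetric difference is $o(1)$.

**Lemma 3.1.** *Under Assumption 3.1, the following hold for $2\le j\le L$.*

*(a) $C_j\subset\{x_1+x_2\le2r_{j-1},\ |y|\le2\}$, and $\int_{C_j}x_1\,dp=(\frac1{48}+o(1))r_{j-1}^3$.*

*(b) Let $|y-y_*|\le\varepsilon^{10}$. In the coordinates $x=(\varepsilon^3e^{\alpha_{j-2}}r_ju_1,\ r_ju_2)$, the slice $C_j(y)$ approaches the triangle $\{u_1>0,\ u_2>1,\ u_1+u_2<U_j\}$.*

*(c) Let $|y+1|\le\varepsilon^{10}$. In the coordinates $x=(g_{j-1}u_1/k_{j-1},\ g_{j-1}u_2/r_{j-1})$, the slice $C_j(y)$ approaches the triangle $\{u_1>0,\ u_2>0,\ u_1+u_2<1\}$. In particular, $x_1=O(\varepsilon^4r_j)$ and $x_2=O(\varepsilon^7r_j)$ on it.*

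*(d) If $|y+y_*|\le\varepsilon^{10}$, then $x_1=O(\varepsilon^2r_j)$ and $x_2=O(\varepsilon^5r_j)$ on $C_j(y)$.*

*(e) If $|y-1|\le\varepsilon^{10}$, then $C_j(y)$ is empty.*

*Proof.* To obtain uniformity, we argue along an arbitrary sequence of data with $\varepsilon\to0$. After passing to a subsequence, $U_j$ converges. In (a)–(c) we bound the rescaled set and find the almost everywhere limit of its indicator function. Dominated convergence then applies.

The inequalities $P_j\ge P_{j-1}$ and $P_j\ge Q_{j-1}$ read

$$(k_{j-1}-k_j)x_1+(r_{j-1}-r_j)x_2\le g_{j-1}-g_j+(b_{j-1}-b_j)(1+y), \tag{3.3}$$

$$(r_{j-1}-k_j)x_1+(k_{j-1}-r_j)x_2\le g_{j-1}-g_j+b_{j-1}(1-y)-b_j(1+y). \tag{3.4}$$

(a) The left side of (3.3) is nonnegative, so $y\ge-1-o(1)$. Adding (3.3) and (3.4) gives $x_1+x_2\le(1+o(1))r_{j-1}$. Now (3.4) gives $y\le1+o(1)$.

Fix $u_1,u_2>0$ and $|y|<1$, and put $x=r_{j-1}u$. Then

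$$\frac{P_{j-1}}{r_{j-1}^2}\to u_2-\frac{1+y}2,\quad \frac{Q_{j-1}}{r_{j-1}^2}\to u_1-\frac{1-y}2,\quad \frac{P_j}{r_jr_{j-1}}\to u_2,\quad \frac{Q_j}{r_jr_{j-1}}\to u_1 .$$

The functions $P_i,Q_i$ are $o(r_jr_{j-1})$ for $i>j$ and negative for $i<j-1$. Hence the limit set is

$$\{0<u_1<u_2,\ \ 2u_2-1<y<1-2u_1\}.$$

The integral of $u_1$ over it is $\int_0^{1/2}u_1(1-2u_1)^2\,du_1=1/48$.

(b) At these heights,

$$g_i+b_i(1-y)=(4+o(1))\varepsilon^7r_i^2,\qquad g_i+b_i(1+y)=(1+o(1))r_i^2 .$$

Consequently

$$Q_{j-2}=k_{j-2}r_j\,(u_1+u_2-U_j+o(1)),\qquad k_{j-2}r_j\asymp\varepsilon^{-1}r_j^2 .$$

Since $P_j\le r_j^2(u_1+u_2)$, the inequality $P_j\ge Q_{j-2}$ forces $u_1+u_2\le U_j+o(1)$. For bounded $u$ we have $P_j=r_j^2(u_2-1+o(1))$, and the remaining functions behave as follows.

- $Q_i=O(\varepsilon r_j^2)$ for $i\ge j-1$, and $P_i=O(\varepsilon^2r_j^2)$ for $i>j$.
- $P_i<0$ for $i<j$, because $|x|=o(r_i)$.
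- $Q_i<0$ for $i<j-2$, because $r_ix_1+k_ix_2=O(\varepsilon^3r_ir_j)=O(\varepsilon^9r_i^2)$.

Thus $P_j$ is eventually the largest function if $u_2>1$ and $u_1+u_2<U_j$. If $u_2<1$, it is eventually smaller than $Q_j$.

(c) At these heights,

$$g_i+b_i(1+y)=(1+o(1))g_i,\qquad g_i+b_i(1-y)=(1+o(1))r_i^2 .$$

Inequality (3.3) gives $u_1+u_2\le1+o(1)$. Fix $u$ in the open triangle. Then $P_j$ is positive and $P_j\asymp\varepsilon^7r_j^2$, while the remaining functions behave as follows.

- $P_{j-1}=g_{j-1}(u_1+u_2-1+o(1))<0$.
- $P_i<0$ for $i<j-1$, because $k_ix_1+r_ix_2=O(\varepsilon^9r_ir_{j-1})=o(g_i)$.
- $P_i=O(\varepsilon^9r_j^2)$ for $i>j$.
- For every $i$ we have $Q_i\le(1+o(1))r_i|x|-(1-o(1))r_i^2\le|x|^2=O(\varepsilon^8r_j^2)$.

So $P_j$ is eventually the largest.

(d) The right side of (3.3) is $O(\varepsilon^7r_{j-1}^2)$, which gives both bounds.

(e) On the slice, $Q_{j-2}\le P_j\le k_jx_1+r_jx_2$. Since $k_j=o(r_{j-2})$ and $r_j=o(k_{j-2})$, this implies

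$$r_{j-2}x_1+k_{j-2}x_2=O(\varepsilon^9r_{j-2}^2).$$

Hence $|x|=O(\varepsilon^2r_j)$ and $P_j=-(1+o(1))r_j^2$. But $Q_j\ge-O(\varepsilon^9r_j^2)$, so $P_j<Q_j$, a contradiction. ∎

By (a), the inner regions lie in $B(0,3)$ and do not depend on $\Omega$. Let $(F^1,F^2,F^3)$ be the force on $v_j$ for the density $\rho_*$, and normalize it as

$$\Phi_j(\omega)=\Big(\frac{F^1}{\varepsilon^6r_j^3},\ \frac{F^2}{\varepsilon^3r_j^3},\ \frac{F^3}{\varepsilon^3r_j^2}\Big).$$

**Lemma 3.2.** *Under Assumption 3.1, $\Phi_j=E_j+o(1)$ for $2\le j\le L$, where*

$$\begin{aligned}
E_j^1&=\tfrac13e^{\alpha_{j-2}}(U_j-1)A_j+\tfrac92e^{3\xi_j}-e^{\alpha_j}(A_j+B_j),\\
E_j^2&=\tfrac13(U_j-1)A_j-B_j,\\
E_j^3&=A_j-B_j,
\end{aligned}$$

*and*

$$A_j=\tfrac12e^{\alpha_{j-2}}(U_j-1)^2,\qquad B_j=\tfrac92e^{2\gamma_{j-1}-\alpha_{j-1}+2\xi_j}.$$

*Proof.* Measure mass in units of $\varepsilon^3r_j^2$, the coordinate $x_1$ in units of $\varepsilon^3r_j$, and $x_2$ in units of $r_j$. The generator is then at $(e^{\alpha_j},1,o(1))$. We apply Lemma 3.1 to each term of (3.2), ignoring errors $o(1)$.

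- The layer at $y_*$ has mass $A_j$ and centroid $\big(\frac13e^{\alpha_{j-2}}(U_j-1),\ \frac13(U_j+2),\ 1\big)$.
- The layer at $-1$ has centroid $(0,0,-1)$. Its mass before rescaling is $\varepsilon^{-8}g_{j-1}^2/(2k_{j-1}r_{j-1})$, which is $B_j$ in the new units.
- The layer at $-y_*$ has mass $O(\varepsilon^4)$ and first moments $O(\varepsilon^3)$.
- The layer at $1$ contributes nothing.
- The constant term has mass and $y$-moment $O(\varepsilon^5)$, and $x_2$-moment $O(\varepsilon^3)$. Its $x_1$-moment is $216\,\varepsilon^{12}r_{j-1}^3/(48\,\varepsilon^6r_j^3)=\frac92e^{3\xi_j}$.

Adding these contributions gives the formulas. ∎

At $\omega=0$ we have $U_j=4$ and $A_j=B_j=9/2$, so $E_j(0)=0$. The next lemma allows us to correct this approximate solution, however many levels there are.

**Lemma 3.3.** *For finite $L$, let $E=(E_j)_{2\le j\le L}$. The derivative $E'(0)$ has a linear right inverse $\mathcal R$ whose norm, with respect to the supremum norms, is bounded independently of $L$.*

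*Proof.* Introduce the linear forms

$$\begin{aligned}
\tau_j&=\xi_j+\xi_{j-1}-\alpha_{j-2},\\
\sigma_j&=3\xi_j-2\alpha_j,\\
\nu_j&=\alpha_{j-2}+\tfrac83\tau_j-2\gamma_{j-1}+\alpha_{j-1}-2\xi_j .
\end{aligned}$$

The linear part of $\log(U_j-1)$ is $\frac43\tau_j$, and that of $\log(A_j/B_j)$ is $\nu_j$. Therefore

$$E_j'(0)\,\omega=\tfrac92\big(\nu_j-\tfrac43\tau_j+\sigma_j,\ \ \nu_j+\tfrac43\tau_j,\ \ \nu_j\big).$$

It suffices to solve for $\omega$ when $(\tau_j,\sigma_j,\nu_j)_{2\le j\le L}$ is prescribed. Extend these data by zero to all $j\in\mathbb Z$. Substituting $\alpha_j=(3\xi_j-\sigma_j)/2$ leaves the recurrence

$$\xi_{j+2}+\xi_{j+1}-\tfrac32\xi_j=\tau_{j+2}-\tfrac12\sigma_j .$$

Its left side is $(S-s_+)(S-s_-)\xi$, where $S$ is the shift and $s_\pm=(-1\pm\sqrt7)/2$. Since $|s_+|<1<|s_-|$, both factors are invertible on $\ell^\infty(\mathbb Z)$ by Neumann series. This determines $\xi$ and $\alpha$, which we restrict to the required indices. The equation for $\nu_j$ then determines $\gamma_{j-1}$, and we put $\gamma_0=\gamma_L=0$. ∎

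The outer generators will be balanced by adding mass near circles about the $y$-axis. For a circle $\Gamma=\{|x|=s,\ y=t\}$, let $\mu_\Gamma$ be arclength on the union of $\Gamma$ and its mirror image $\{|x|=s,\ y=-t\}$. This measure is invariant under $G$ and under rotations. A set of vectors *positively spans* a space if every element of the space is a nonnegative combination of them.

**Lemma 3.4.** *Let Assumption 3.1 hold with $\varepsilon$ sufficiently small. For each $j\in\{1,0,-1\}$ there are finitely many circles $\Gamma\subset B(0,3)$ with the following properties.*

*(1) On each of them, the maximum of $\ell_z$ over the levels $\le j$ strictly exceeds the supremum over the levels $>j$.*

*(2) The vectors $\int_{V_{v_j}}(p-v_j)\,d\mu_\Gamma$ positively span $\mathbb R^3$ if $j\ge0$, and the plane $x_1=0$ if $j=-1$.*

*Moreover, join two outer generators $z,z'$ by an edge if, at some point of $\Omega$, the values $\ell_z=\ell_{z'}$ strictly exceed the supremum over all other generators. The resulting graph is connected.*

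*Proof.* By symmetry it suffices to examine each circle in the quadrant $x_1,x_2\ge0$. The mirror image of $\Gamma$ meets $V_{v_j}$ only if $\Gamma$ meets $V_{h_j}$. For (2) we show that $v_j$ is interior to the convex hull of the centroids of the arcs cut out by $V_{v_j}$.

STEP 1: *Four circles near $y=1$, for $j\in\{0,1\}$.* Take $a\in\{1,3\}$ and $a'\in\{3/2,3\}$. Let $s=a'r_j$, and define $t$ by

$$g_{-1}+b_{-1}(1-t)=2ak_jr_{-1}.$$

Then $1-t=O(\varepsilon^7)$, and on the circle

$$Q_{-1}=r_{-1}(x_1-2ak_j),\qquad r_j^2=O(\varepsilon\, r_{-1}k_j).$$

Also $P_i<0$ for $i<j$, $P_i=o(r_j^2)$ for $i>j$, and $Q_i\le r_0x_1+o(r_j^2)$ for all $i\ge0$.

Where $x_1\le7k_j$, we have $r_0x_1=o(r_j^2)$ and $P_j=(a'-1+o(1))r_j^2$. There $P_j$ exceeds every other function except possibly $Q_{-1}$. Where $x_1\ge7k_j$, we have $Q_{-1}\ge r_{-1}x_1/7$, and $Q_{-1}$ exceeds every other function.

So in the quadrant the circle meets only the regions of $v_j$ and $h_{-1}$, and it passes from the first to the second at $x_1=(2a+o(1))k_j$. Measure $x_1$ in units of $k_j$ and $x_2$ in units of $r_j$. The part of the circle in $V_{v_j}$ then has centroid $(a,a',1)+o(1)$.

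STEP 2: *One circle at $y=-1$, for $j\in\{0,1\}$.* Take $s=\varepsilon^5r_j$ and $t=-1$. On this circle,

$$N:=k_jx_1+r_jx_2\ge k_js\asymp\varepsilon^8r_j^2 .$$

Hence $P_j=(1+o(1))N$, while $P_i=o(N)$ for $i>j$ and $Q_i\le|x|^2=o(N)$ for all $i$. At $x=(s,0)$ we have $P_i=k_is-g_i<0$ for $i<j$. The circle therefore meets $V_{v_j}$ in a set of positive length and misses $V_{h_j}$. In the units of Step 1, the centroid of this set is $(0,0,-1)+o(1)$.

In these units $v_j=(1,1,o(1))$. The point $(1,1,0)$ is the midpoint of $(0,0,-1)$ and $(2,2,1)$. It is interior to the pyramid with apex $(0,0,-1)$ and base $[1,3]\times[3/2,3]\times\{1\}$. This proves (1) and (2) for $j=0,1$.

STEP 3: *Three circles for $j=-1$.* Write $R=r_{-1}$, and take

$$(s,t)=(0.9R,\,0),\qquad(2R,\,0),\qquad(R/2,\,-2).$$

On each circle $\max(P_{-1},Q_{-1})\ge R^2/10$, while the functions of all other levels are $o(R^2)$. The region of $v_{-1}$ meets the first two circles in the arcs $|x_1|<x_2$, with centroids $(0,\frac{2\sqrt2}{\pi}s,0)$. It meets the third in the half circle $x_2>0$, with centroid $(0,R/\pi,-2)$, and it misses the mirror image of the third.

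We have $0.9\cdot\frac{2\sqrt2}\pi<1<2\cdot\frac{2\sqrt2}\pi$ and $0<b_{-1}=o(1)$. So $v_{-1}=(0,R,-b_{-1})$ is interior to the triangle formed by the three centroids.

Finally, Step 1 gives edges from $v_0$ and $v_1$ to $h_{-1}$, and Step 3 gives an edge from $v_{-1}$ to $h_{-1}$. Their images under $G$ connect all outer generators. ∎

### 3.2. Balancing the generators.

We begin with the inner generators.

**Theorem 3.5.** *For every sufficiently small $\varepsilon$ and every finite $L\ge2$, there is $\omega^L$ with $\|\omega^L\|_\infty\le1/10$ such that, for the density $\rho_*$, the forces on all inner generators of $Z_L:=Z_L(\omega^L)$ vanish.*

*Proof.* Put $\Phi=(\Phi_j)_{2\le j\le L}$, which is continuous in $\omega$. Each $E_j$ is the same smooth function of a bounded number of entries of $\omega$. By Lemmas 3.2 and 3.3, there are $\delta_0>0$ and $C$, independent of $L$ and $\varepsilon$, such that $\|u\|_\infty\le\delta_0$ implies

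$$\|\mathcal Ru\|_\infty\le\tfrac1{10},\qquad \|u-\Phi(\mathcal Ru)\|_\infty\le C\|u\|_\infty^2+o(1).$$

Fix $0<\delta\le\delta_0$ with $C\delta\le1/2$. For small $\varepsilon$, uniformly in $L$, the map $u\mapsto u-\Phi(\mathcal Ru)$ sends the cube $\|u\|_\infty\le\delta$ into itself. Brouwer's theorem gives a fixed point $u$, and $\omega^L=\mathcal Ru$ satisfies $\Phi(\omega^L)=0$. The forces on the other inner generators vanish by symmetry. ∎

From now on $\varepsilon$ is fixed, small enough for Lemma 3.4 and Theorem 3.5. By a diagonal argument, there is an infinite set $\mathcal L$ of values of $L$ along which every entry of $\omega^L$ converges. Let $\omega^\infty$ be the limit and put $Z_\infty=Z_\infty(\omega^\infty)$. Since $r_j\le(2\varepsilon^2)^j$, the continuity property of section 2 applies to each generator as $L\to\infty$ in $\mathcal L$.

**Theorem 3.6.** *Let $\Omega=B(0,5)$. There is a positive, rotation-invariant $\rho_\infty\in C^\infty(\overline\Omega)$ with the following properties. The forces on the inner generators of $Z_L$ vanish for all large $L\in\mathcal L$. The forces on its outer generators tend to zero as $L\to\infty$ in $\mathcal L$.*

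*Proof.* Apply Lemma 3.4 to $Z_\infty$. Approximate each measure $\mu_\Gamma$ by a nonnegative smooth function that has the same symmetries and is supported close to the two circles.

Distinct generators have distinct $x$-coordinates, so no bisecting plane is horizontal. The boundaries of the regions are therefore $\mu_\Gamma$-null, and the moments in Lemma 3.4(2) converge under the approximation. Both conclusions of that lemma persist for close approximations.

Start from $\rho_*$. Add a nonnegative combination of the functions for $j=1$ that cancels the force on $v_1$. Then do the same for $j=0$, and then for $j=-1$. In the last case the $x_1$-component of the force is already zero by symmetry. By Lemma 3.4(1), the functions added for level $j$ vanish on the regions of all higher levels, so no step undoes an earlier one.

Call the result $\rho_\infty$. By symmetry, it balances all outer generators of $Z_\infty$. By continuity, the outer forces for $Z_L$ tend to zero.

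The inequality in Lemma 3.4(1) is strict on the compact supports of the added functions. For large $L\in\mathcal L$, these supports thus miss the inner regions of $Z_L$ as well. On those regions $\rho_\infty=\rho_*$, and Theorem 3.5 applies. ∎

### 3.3. Main results.

It remains to remove the small outer forces for infinitely many $L$ with a single density. Since $\rho_\infty$ is rotation-invariant, we may give each configuration its own angle. We then correct it by a perturbation that does not affect the others.

**Theorem 3.7.** (Exponentially small separation) *Let $\Omega$ be the unit ball of $\mathbb R^3$ and let $c>0$. There is a strictly positive $\rho\in C^\infty(\overline\Omega)$ such that, for infinitely many $n$, some CVT of $(\Omega,\rho)$ with $n$ generators has separation at most $e^{-cn}$.*

*Proof.* We work in $B(0,5)$; shrinking to the unit ball only reduces distances. Take $\varepsilon$ so small that $2\varepsilon^2\le e^{-14c}$. For $L\ge2$ we have $n=8L+12\le14L$, so (3.1) gives $\operatorname{sep}(Z_L)\le e^{-cn}$. Let $T_t$ be the rotation through the angle $t$.

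STEP 1: *Dipoles.* Let $D$ be a closed ball containing two disjoint closed balls $D'$ and $D''$. There are smooth functions $\psi$, supported in $D'\cup D''$ and depending linearly on $(m,\mathbf f)\in\mathbb R\times\mathbb R^3$, such that

$$\int_{D'}(1,p)\,\psi\,dp=(m,\mathbf f),\qquad\int_{D''}(1,p)\,\psi\,dp=-(m,\mathbf f).$$

We call $\psi$ a *dipole in $D$*. If $D$ lies in a single Voronoi region of a configuration, adding $\psi$ to the density changes none of its forces. If instead $D'\subset V_z$ and $D''\subset V_{z'}$, the forces on $z$ and $z'$ change by

$$\mathbf f-mz\qquad\text{and}\qquad-(\mathbf f-mz)+m(z'-z). \tag{3.25}$$

Suppose that one dipole of the second kind is available for each edge of a connected graph on the outer generators. Those with $m=0$ produce every system of outer forces whose sum is zero. The terms $m(z'-z)$ produce every value of the sum, because the outer generators affinely span $\mathbb R^3$. The linear map from the dipole parameters to the outer forces is therefore onto.

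STEP 2: *Induction.* We construct angles $t_i$, an increasing sequence $L_i\in\mathcal L$, and finite sums of dipoles $\psi_i$. Writing $Y_i=T_{t_i}Z_{L_i}$, we require the following.

(i) $Y_i$ generates a CVT for $\rho_\infty+\psi_i$.

(ii) Each ball $D$ used in $\psi_i$ lies in a single outer region of $Z_\infty$, and in a single region of $Y_l$ for every $l\ne i$.

(iii) $\|\psi_i\|_{C^i}\le2^{-i-1}\min\rho_\infty$.

Suppose that the stages before $i$ are complete, with (ii) holding for the indices constructed so far. For each edge $e=\{z,z'\}$ of the graph of Lemma 3.4 for $Z_\infty$, let $H_e$ be the bisecting plane. Let $q_e\in H_e$ be a point as in the definition of the edge. Choose $t_i$ so that:

- every ball used at an earlier stage lies in a single outer region of $T_{t_i}Z_\infty$;
- at each point $T_{t_i}q_e$, the maximum of $\ell_z$ over the outer generators of $Z_\infty$ strictly exceeds the supremum over its inner generators;
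- no plane $T_{t_i}H_e$ bisects two outer generators of $Z_\infty$, or two generators of some $Y_l$ with $l<i$.

The first two conditions hold for all small $t_i$. The third excludes only finitely many angles, since $H_e$ is not horizontal.

For each $e$, pick a point of $T_{t_i}H_e$ that is close to $T_{t_i}q_e$ and lies on none of the finitely many bisectors just listed. A small closed ball $D_e$ about this point lies in a single outer region of $Z_\infty$, and in a single region of each earlier $Y_l$. It contains closed balls $D_e'$ and $D_e''$ that lie in the regions of $T_{t_i}z$ and $T_{t_i}z'$ for the configuration $T_{t_i}Z_\infty$.

Keep these balls fixed and let $L\to\infty$ in $\mathcal L$. For large $L$, the balls $D_e'$ and $D_e''$ lie in the corresponding outer regions of $T_{t_i}Z_L$, and every earlier ball lies in a single region of $T_{t_i}Z_L$. By Theorem 3.6 and rotation invariance, the inner forces of $T_{t_i}Z_L$ for $\rho_\infty$ vanish, and its outer forces tend to zero.

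The linear maps from the dipole parameters to the outer forces converge to the surjective map of Step 1. For large $L$ we can thus cancel the outer forces by dipoles in the balls $D_e$, with parameters that tend to zero. These dipoles vanish on the inner regions. Taking $L_i=L$ large enough gives (i)–(iii).

STEP 3: *Conclusion.* Put $\rho=\rho_\infty+\sum_i\psi_i$. By (iii), $\rho\in C^\infty(\overline\Omega)$ and $\rho\ge\frac12\min\rho_\infty$. By (ii), the terms $\psi_l$ with $l\ne i$ do not change the forces in $Y_i$. By (i), every $Y_i$ therefore generates a CVT for $\rho$. ∎

**Remark 3.1.** *The dipoles do not change the forces in $Z_\infty$ either, and its inner forces vanish by continuity. The same density thus has an infinite set of generators, accumulating at the center of the ball, each of which is the center of mass of its region.*

If the density may vary within a bounded subset of $C^\infty$, the domain and the number of generators can be prescribed.

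**Theorem 3.8.** *Let $\Omega\subset\mathbb R^3$ be bounded, open and convex, and let $c>0$. There are constants $n_0$ and $K_0,K_1,\dots$ with the following property. For every $n\ge n_0$ there is $\rho_n\in C^\infty(\overline\Omega)$ such that*

$$\rho_n\ge1,\qquad\|\rho_n\|_{C^m}\le K_m\quad\text{for all }m,$$

*and some CVT of $(\Omega,\rho_n)$ with $n$ generators has separation at most $e^{-cn}$.*

*Proof.* After a similarity, $\Omega\supset B(0,10)$. This changes distances by a constant factor, which is absorbed by increasing $c$ and $n_0$.

Write $n=8L+12+e$ with $0\le e<8$. Add to $Z_L$ the first $e$ of seven fixed points on the sphere $|p|=9$. The inner regions lie in $B(0,3)$, so they do not change.

There is $\delta>0$, independent of $n$, such that $B(z,\delta)\subset V_z$ for every outer or added generator $z$. Fix a nonzero radial function $\chi\ge0$ in $C_c^\infty(B(0,\delta))$. For each such $z$, add to $\rho_*$ the nonnegative function

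$$\chi(p-z)\big(\delta|\mathbf a_z|+\mathbf a_z\cdot(p-z)\big),\qquad\mathbf a_z\in\mathbb R^3 .$$

It changes only the force on $z$, and it changes that force by $\mathbf a_z\int\chi\,x_1^2\,dp$. Choose $\mathbf a_z$ so that the force vanishes. There are at most 27 of these vectors, and they are bounded independently of $n$.

Divide the resulting density by $216\,\varepsilon^{12}$. By Theorem 3.5 all forces vanish, and (3.1) gives the required separation if $\varepsilon$ was chosen small enough. ∎

**Corollary 3.9.** *For every $d\ge3$ there are a bounded convex domain $\Omega\subset\mathbb R^d$ and a strictly positive $\rho\in C^\infty(\overline\Omega)$ such that the infimum $s_n$ of the separations of all CVTs with $n$ generators satisfies*

$$0<\limsup_{n\to\infty}\frac1n\log\frac1{s_n}<\infty .$$

*Proof.* Multiply the ball of Theorem 3.7 by $(-1,1)^{d-3}$. Extend $\rho$ so that it does not depend on the new variables, and set the new coordinates of all generators equal to zero. The regions are products, so CVTs remain CVTs. This gives the left inequality, and Theorem 2.1(2) gives the right one. ∎

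## 4. Conclusions and Open Questions.

For smooth positive densities, the limit points of the Lloyd algorithm are nondegenerate, but in dimension three and higher their separation can be exponentially small in $n$. It cannot be smaller than exponential. In particular, no bound on the smoothness of the density yields a subexponential version of [5, Theorem 3.6] that covers all limit points on all convex domains.

Several questions remain. Our needles need two thin directions, and we do not know whether a smooth positive density in the plane can have exponentially close generators. Our densities also have a very large ratio $\sup\rho/\inf\rho$, and we have no such example for a constant density or for a single real-analytic one. Finally, we do not claim that our CVTs are stable. It would be useful to know whether a Lloyd orbit that starts from well separated points can approach a CVT with exponentially small separation.

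## Appendix A. Proof of Theorem 2.1.

*Proof.* (1) Let $(z-a,z+b)$ be a region. The centroid condition reads

$$\int_0^at\,\rho(z-t)\,dt=\int_0^bt\,\rho(z+t)\,dt,$$

and it implies $|\log(a/b)|\le\Lambda(a+b)/2$. The length $b$ of one region equals the length $a$ of the next. Hence any two of the $2n$ lengths differ by a factor of at most $e^{\Lambda/2}$. Their sum is one, and each gap between consecutive generators is twice one of them.

(2) We first record a form of the classical Minkowski–Radon centroid inequality; compare [5, Lemma 3.2]. If $\lambda\ge0$ is affine on a bounded convex set $V$ with center of mass $z$, then

$$\sup_V\lambda\le K(d+1)\,\lambda(z). \tag{A.1}$$

Indeed, the set $\{\lambda\ge t\sup_V\lambda\}$ contains a copy of $V$ scaled by $1-t$, up to a null set. Integrating over $0<t<1$ shows that the uniform mean of $\lambda$ is at least $\sup_V\lambda/(d+1)$. Its $\rho$-mean, which is $\lambda(z)$, is at least $1/K$ times the uniform mean.

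Let $S\subset Z$ have diameter $t>0$. For $z,z'\in S$, apply (A.1) on $V_z$ to $\lambda(p)=|p-z'|^2-|p-z|^2$. This gives $0\le\lambda\le K(d+1)t^2$. If $z',z''\in S$ are at distance $t$, then on every region $V_z$ with $z\in S$,

$$\big||p-z'|^2-|p-z''|^2\big|\le K(d+1)t^2 .$$

All these regions therefore lie in one slab of width $K(d+1)t$.

Let $z_1$ belong to a closest pair, and order the generators by their distances $0=d_1<d_2\le\dots\le d_n$ from $z_1$. Put $d_{n+1}=2R_\Omega$. For $2\le i\le n$, the closed regions of $z_1,\dots,z_i$ cover $\Omega\cap B(z_1,d_{i+1}/2)$. This set contains a copy of $\Omega$ scaled by $d_{i+1}/(2R_\Omega)$. The set $S=\{z_1,\dots,z_i\}$ has diameter at most $2d_i$, so

$$\frac{w_\Omega\,d_{i+1}}{2R_\Omega}\le2K(d+1)\,d_i .$$

Multiplying these $n-1$ inequalities and using $d_2=\operatorname{sep}(Z)$ completes the proof. ∎

## REFERENCES

[1] R. Choksi and X. Y. Lu, Bounds on the geometric complexity of optimal centroidal Voronoi tesselations in 3D, *Comm. Math. Phys.* **377**, 2020, pp. 2429-2450.

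[2] B. Després and B. Geshkovski, A Lloyd-stabilized Voronoï particle method, arXiv:2609.28135, 2026.

[3] Q. Du, M. Emelianenko, and L. Ju, Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations, *SIAM J. Numer. Anal.* **44**, 2006, pp. 102-119.

[4] Q. Du, V. Faber, and M. Gunzburger, Centroidal Voronoi tessellations: Applications and algorithms, *SIAM Review* **41**, 1999, pp. 637-676.

[5] M. Emelianenko, L. Ju, and A. Rand, Nondegeneracy and weak global convergence of the Lloyd algorithm in $\mathbb R^d$, *SIAM J. Numer. Anal.* **46**, 2008, pp. 1423-1441.

[6] S. Graf, H. Luschgy, and G. Pagès, The local quantization behavior of absolutely continuous probabilities, *Ann. Probab.* **40**, 2012, pp. 1795-1828.

[7] P. M. Gruber, Optimum quantization and its applications, *Adv. Math.* **186**, 2004, pp. 456-497.

[8] S. Lloyd, Least squares quantization in PCM, *IEEE Trans. Inform. Theory* **28**, 1982, pp. 129-137.

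[9] G. Pagès and J. Yu, Pointwise convergence of the Lloyd algorithm in higher dimension, arXiv:1401.0192.

[10] K. Palmer, *Shadowing in Dynamical Systems: Theory and Applications*, Kluwer, Dordrecht, 2000.

[11] L. Portales, E. Cazelles, and E. Pauwels, On the sequential convergence of Lloyd's algorithms, arXiv:2405.20744.
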